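# Nearest Neighbor Graph Learning in Mazes with Random Shortcuts

Claude

*Autonomous unpublished manuscript*

## Abstract

The on-line nearest neighbor algorithm learns an unknown bi-directed graph by always heading for a closest unexplored edge. Koenig and Smirnov proved that its tour can be super-linear in the weight of the graph, yet found it fast on mazes made by adding edges to a spanning tree of the grid. We determine how much such added edges improve the guarantee. All edge lengths are one, an adversary chooses a spanning tree of the square grid with $n$ vertices, and every other grid edge is then added independently with probability $p$. For the worst tree, the expected ratio of the longest tour to the weight is

$$\tfrac14\log_2\min(n,\,p^{-2}),$$

up to a doubly logarithmic additive term. Thus $\sqrt n$ random edges leave the leading term unchanged, and a linear guarantee holds exactly when $p$ is bounded away from zero. If the algorithm chooses among the unexplored edges of its current vertex uniformly at random, the ratio for the worst tree is still $\Theta(1+\log\min(n,1/p))$. We prove corresponding results in every fixed dimension $d\ge2$.

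## 1 Introduction

We study how much random noise it takes to make nearest neighbor exploration of a maze efficient. The exploration model is that of Koenig and Smirnov [9]. A *passage* between two vertices consists of two directed edges, one each way, both of length one. A robot must traverse every directed edge of an unknown graph and return to its starting vertex. It recognizes visited vertices and knows how many unexplored edges leave them, but it learns where an edge leads only by traversing it. The number of directed edges is $weight(G)$, which is also the length of an optimal tour. Logarithms are to base two.

**Definition 1 The On-Line Nearest Neighbor Algorithm (OnNNA)** *As long as some edge is unexplored, walk along a shortest known path to a closest such edge and traverse it. Then walk back to the starting vertex along a shortest path.*

Koenig and Smirnov bound the ratio of tour length to weight by $O(\log n)$ on graphs with $n$ vertices, and they construct trees on which it is $\Omega(\log n/\log\log n)$. They prove constant ratios for stars and for graphs with $\Omega(n\log n)$ unit edges. Their experiments use another class of graphs, namely acyclic mazes to which a fraction of the missing passages is added. They name the analysis of mazes as future work. We formalize these mazes as follows.

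**Definition 2 Maze with Random Shortcuts** *Let $T$ be a spanning tree of the grid $\{0,\dots,m-1\}^d$, where $d\ge2$ is fixed and $n=m^d$. The maze $G=G(T,p)$ contains the passages of $T$. It contains every other passage of the grid independently with probability $p$. These additional passages are its* **shortcuts**.

Taking the worst tree gives a smoothed analysis in the sense of Spielman and Teng [13].

Much is known about the case without noise. The logarithmic upper bound comes from Rosenkrantz, Stearns, and Lewis [12], who studied the nearest neighbor rule for visiting vertices. For that rule, logarithmic lower bounds hold on unweighted planar graphs [7, 6] and on weighted trees [5]. Pritchard [11] determined its leading constant on general graphs and asked whether random tie-breaking makes its ratio constant on unweighted graphs. Better upper bounds are known for several random graph models [1] and for sufficiently regular metric spaces [4].

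Random edges have also been added to arbitrary connected graphs [10] and to everywhere percolating subgraphs of the lattice [2], in studies of expansion and connectivity. In [10], a new edge may join any two vertices, whereas our shortcuts only join grid neighbors. We know of no earlier bound for nearest neighbor exploration in terms of the density of such shortcuts.

## 2 Overview of the Results

OnNNA has to break two kinds of ties: between the unexplored edges of its current vertex, and between equally close vertices. As in [9], $L_{OnNNA}(s,G)$ is the length of the longest tour from $s$ over all ways of breaking them.

**Definition 3 The Smoothed Ratios** *Let*

$$\Phi_{\max}(n,p)=\max_T\ \mathbb E\left[\max_s\frac{L_{OnNNA}(s,G)}{weight(G)}\right].$$

*Now let OnNNA choose uniformly at random among the unexplored edges of its current vertex, and fix any rule for the remaining ties. Let $\Phi_{\rm rand}(n,p)$ be the maximum, over $T$ and $s$, of the expected ratio of its tour length to $weight(G)$.*

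Put

$$N=\min\big(n,\ p^{-d/(d-1)}\big),\qquad \lambda=\log N,$$

with $N=n$ if $p=0$. We prove, for all $m\ge2$ and $0\le p\le1$, that

$$\Phi_{\max}(n,p)=\frac\lambda4\pm O(\log(\lambda+2)),\qquad \Phi_{\rm rand}(n,p)=\Theta(1+\lambda).$$

Hidden constants depend only on $d$. For planar mazes, this has three consequences.

- The density condition of [9] can be relaxed considerably. Any constant fraction of random shortcuts gives a constant expected ratio for every tree.
- Nothing less suffices. If $p\to0$ and $n\to\infty$, the ratio for the worst tree is unbounded, even with random tie-breaking.
- If $p=n^{-\alpha}$ for a fixed $\alpha>0$, then $\Phi_{\max}=(\frac14\min(1,2\alpha)+o(1))\log n$. The leading term starts to fall only when the number of shortcuts exceeds about $\sqrt n$.

The exponent in $N$ is isoperimetric. A compact region with $r$ vertices is bounded by about $r^{1-1/d}$ walls. The adversary can therefore shield a corridor of length about $p^{-d/(d-1)}$ from the noise, but not a longer one.

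Section 3 relates OnNNA to an off-line algorithm. Section 4 determines $\Phi_{\max}$, and Section 5 determines the order of $\Phi_{\rm rand}$.

## 3 Reducing OnNNA to an Off-Line Algorithm

A visited vertex is *pending* if an unexplored edge leaves it. A run of OnNNA alternates between *excursions*, which follow unexplored edges until the robot is stuck, and *moves* to a closest pending vertex. Since $G$ is Eulerian, every excursion ends where it began. A shortest path in $G$ to a closest pending vertex uses only explored edges, so we may measure all distances in $G$. The *overhead* is the total length of the moves and the final return. The length of the tour is $weight(G)$ plus the overhead.

For a set $W$ of vertices, an *off-line nearest neighbor tour (OffNNA tour)* is an ordering $v_0,\dots,v_k$ of $W$ in which each $v_{i+1}$ is a closest vertex to $v_i$ among $v_{i+1},\dots,v_k$.

**Theorem 1** ([9], Theorem 1 and its proof) *The vertices at which OnNNA gets stuck, in the order in which this happens, form an OffNNA tour that begins at the starting vertex.*

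Write $\ell_i=length_G(v_i,v_{i+1})$ for the length of the $i$th move. As observed in [12], the definition implies that

$$length_G(v_i,v_j)\ge\min(\ell_i,\ell_j)\qquad\text{for distinct }i,j<k.\tag{1}$$

With random choices, the set $W$ has a simple distribution on the tree-like parts of $G$.

**Theorem 2** *Let $C$ be a tree that is joined to the rest of $G$ by a single passage and does not contain the starting vertex. If OnNNA chooses unexplored edges uniformly at random, then it gets stuck at each $v\in C$ with probability $1-1/\deg(v)$. These events are independent.*

**Proof:** Draw the order in which each vertex uses its outgoing edges in advance. These orders are uniform and independent. Root $C$ toward the starting vertex. The excursion that first enters $v$ began outside the subtree of $v$, so it leaves that subtree by the edge from $v$ to its parent.

If this edge is last in the order of $v$, then $v$ is never the target of a move. Otherwise $v$ remains pending. Its unexplored incoming edges all come from children whose subtrees are untouched, so only a move can bring the robot back to it. The first such move ends at $v$, and the ensuing excursion gets stuck there. ■

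## 4 The Complexity with Worst-Case Ties

### 4.1 An Upper Bound

We split the length of each move at a threshold $R$. Below the threshold we use only the spanning tree. Above it we use the shortcuts. Bounding the number of long moves by packing is standard [12, 11, 1].

#### 4.1.1 Short Moves

The key idea is that a ball of radius $\rho$ in a tree contains at least $2\rho$ passages unless it has bottlenecks, and that different moves cannot share a bottleneck.

**Theorem 3** *Let $R=2^q$ for an integer $q\ge2$. Every OffNNA tour on a connected graph with $n$ vertices and edge lengths one satisfies*

$$\sum_i\min(\ell_i,R)\le\tfrac12nq+O(n\log q).$$

**Proof:** Fix a spanning tree $T$. Inequality (1) also holds for distances in $T$. *Layer* $\rho$ of $v_i$ consists of the passages of $T$ that join a vertex at tree distance $\rho-1$ from $v_i$ to one at distance $\rho$. It is nonempty for $1\le\rho\le\ell_i$. Let $t_i$ be the number of layers $\rho\le\ell_i/2$ that consist of a single passage.

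If $e$ is such a passage, then all vertices on the side of $T-e$ that contains $v_i$ are at distance less than $\ell_i/2$ from $v_i$. By (1), the same passage and side cannot arise for another index. Hence $\sum_it_i\le2n$.

Let $x_i=\min(\ell_i,R)$ and $X=\sum_ix_i$. For $r\in\{1,2,4,\dots,R/2\}$ with $r<x_i$, define

$$\rho_i(r)=\min(x_i,2r)-r.$$

Then $\rho_i(r)\le\min(r,\ell_i-r)\le\ell_i/2$ and $\sum_r\rho_i(r)=x_i-1$.

Fix $r$. We have $\rho_i(r)+\rho_j(r)\le\min(\ell_i,\ell_j)$. Thus the first $\rho_i(r)$ layers of $v_i$ and the first $\rho_j(r)$ layers of $v_j$ share no passage. The former contain at least $2\rho_i(r)-\min(t_i,r)$ passages. Summing over $i$ and then over the $q$ values of $r$ gives

$$2(X-n)\le nq+\sum_i\sum_{r<x_i}\min(t_i,r).$$

In the inner sum, the terms with $r\le x_i/q$ total at most $2x_i/q$. There are at most $\log q+1$ other terms. Therefore

$$2(X-n)\le nq+2X/q+2n(\log q+1),$$

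and solving for $X$ proves the theorem. ■

#### 4.1.2 Long Moves

Many long moves require many small balls, and a small ball has a sparse cut around it. A cut is determined by the tree passages that cross it, as in Karger's work on minimum cuts [8]. There are therefore few possible sparse cuts, and the shortcuts are likely to destroy them all. A related count of sets by their boundaries is used in [10].

We need one consequence of the edge-isoperimetric inequality of Bollobás and Leader [3]: at least $|A|^{1-1/d}$ grid passages leave any set $A$ of at most $n/2$ vertices.

**Theorem 4** *Let $p>0$ and $r_0=c\,(p^{-1}\log^3(2/p))^{d/(d-1)}$ for a sufficiently large constant $c$. For every $T$ and every power of two $R\ge4r_0$,*

$$\mathbb E\Big[\max\sum_i\max(\ell_i-R,0)\Big]=O(n),$$

*where the outer maximum is over all OffNNA tours of all vertex sets in $G(T,p)$.*

**Proof:** Let $r\ge r_0$ be an integer and $K=\lceil\log^2r\rceil$. Write $B(v,j)$ for the ball of radius $j$ in $G$. Call $v$ *$r$-thin* if $|B(v,2r)|\le\min(n/2,rK)$.

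If $v$ is $r$-thin, then $|B(v,j+1)\setminus B(v,j)|\le K$ for some $r\le j<2r$. The set $A=B(v,j)$ satisfies $r\le|A|\le n/2$, and at most $2dK$ passages of $G$ leave it.

Call a set a *candidate* if it contains $v$, lies within grid distance $2r$ of $v$, has between $r$ and $n/2$ vertices, and is left by at most $2dK$ passages of $T$. This notion does not depend on the shortcuts. A candidate is determined by the tree passages that leave it: a vertex belongs to it exactly if its tree path to $v$ uses an even number of them. So there are $r^{O(K)}$ candidates.

Let $Y$ be the number of passages of $G$ that leave a given candidate. At least $r^{1-1/d}$ grid passages leave it, and they are present independently, each with probability at least $p$. Thus

$$\Pr[Y\le2dK]\le2^{2dK}\,\mathbb E[2^{-Y}]\le2^{2dK}\exp(-pr^{1-1/d}/2).$$

By the union bound and the choice of $r_0$,

$$\Pr[v\text{ is }r\text{-thin}]\le\exp\big(O(\log^3r)-pr^{1-1/d}/2\big)\le r^{-2}.$$

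Now take any OffNNA tour. By (1), the balls $B(v_i,2r)$ with $\ell_i>4r$ are disjoint. At most one has more than $n/2$ vertices, and at most $n/(rK)$ have more than $rK$ vertices. The others have $r$-thin centers. If $Z_r$ is the number of $r$-thin vertices, it follows that

$$\sum_i\max(\ell_i-R,0)\le4\sum_{r=R/4}^{n}\Big(1+\frac n{r\log^2r}+Z_r\Big).$$

The right-hand side does not depend on the tour and has expectation $O(n)$. ■

**Corollary 1** $\Phi_{\rm rand}(n,p)\le\Phi_{\max}(n,p)\le\lambda/4+O(\log(\lambda+2))$.

**Proof:** Let $R$ be the smallest power of two that is at least $\max(8,\min(n,4r_0))$, where $r_0=\infty$ if $p=0$. Then $\log R\le\lambda+O(\log(\lambda+2))$. Either $R\ge n$, and no move is longer than $R$, or Theorem 4 applies. The final return costs less than $n$. By Theorems 1 and 3, the expected maximum overhead is at most $\frac12n\lambda+O(n\log(\lambda+2))$. Finally, $weight(G)\ge2(n-1)$. ■

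### 4.2 A Lower Bound

A bad example with about $1/p$ vertices is likely to receive no shortcut at all. In the plane, this observation yields only half of the leading term. We use examples with almost $p^{-2}$ vertices, which receive many shortcuts, and show that one long shortest path survives in each. We first prove that such a path suffices.

#### 4.2.1 Shortest Paths with Teeth

A *tooth* of a path is a dead-end path with at least three passages that is attached to it at one vertex, its *base*, and has no other connection to the graph. The order in which we visit the teeth follows the recursive halving of Hurkens and Woeginger [7] and Fritsch [5]. Here the halving points are chosen to fit a given graph.

**Theorem 5** *Let $H$ be a connected induced subgraph of $G$ that is joined to the rest of $G$ by a single passage at $\gamma_0\in H$. Let $\gamma_0,\dots,\gamma_{L+1}$ be a shortest path in $H$ on which any $Q$ consecutive vertices include the base of a tooth, where $Q\ge2$ and $L\ge10Q$.*

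*Assume that OnNNA has just moved to $\gamma_0$, that no edge of $H$ is explored, and that all other pending vertices are at distance at least two. Then OnNNA can explore all of $H$, without leaving it, with moves of total length at least*

$$\tfrac L2\big(\log(L/Q)-6\big).$$

*Each of these moves goes to the unique closest pending vertex.*

**Proof:** *The intervals.* Let $h$ be the largest integer with $L/2^h\ge10Q$. We build a complete binary tree of intervals with depth $h$ and root $[0,L]$. Each interval $[a,b]$, with midpoint $\mu$, receives a *pivot* $x$ such that $\gamma_x$ is a base:

- for the root and for left children, $x\in[\mu,\mu+Q]$;
- for right children, $x\in[\mu-2-Q,\mu-2]$.

The children of an internal interval are $[a,x]$ and $[x,b]$. Since $|x-\mu|\le2Q$, the lengths at depth $j$ are within $4Q$ of $L/2^j$. All lengths are thus at least $6Q$, and all pivots are interior.

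For the pivot $x$ of an internal interval, let the *marker* $t_x$ be the vertex at distance two from $\gamma_x$ on a tooth at $\gamma_x$. *Reserve* the passages of that tooth beyond $t_x$. The *end vertex* of an interval with pivot $x$ is $t_x$ if the interval is internal, and $\gamma_x$ if it is a leaf.

*The excursions.* Delete the path passages and the reserved passages from $H$. Let $E_i$ consist of the passage $\gamma_i\gamma_{i+1}$, if it exists, and the remaining component whose first path vertex is $\gamma_i$, if there is one. The sets $E_i$ partition the unreserved passages.

We say that the *front* is $b$ if exactly $E_0,\dots,E_{b-1}$ have been explored. When the robot is at $\gamma_i$ and the front is $i$, it can advance the front to any $b>i$ by a Eulerian tour of the connected graph $E_i\cup\dots\cup E_{b-1}$. It is then stuck at $\gamma_i$. At a marker, it explores the reserved passages and is stuck again. We then call the marker *finished*.

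With front $b\le L$, the vertex $\gamma_b$ is pending. Every other pending vertex in $H$ is a later path vertex or an unfinished marker. Since the path is shortest, $\gamma_b$ is strictly closer to $\gamma_y$, for $y<b$, than all later path vertices and all markers $t_x$ with $x\ge b$. For $a\le y$, the markers $t_x$ with $x\le a$ and the pending vertices outside $H$ are at distance at least $y-a+2$ from $\gamma_y$. Starting from $t_y$ instead of $\gamma_y$ adds two to each of these distances.

*The induction.* We claim the following for every interval $[a,b]$. If the robot has just moved to $\gamma_a$ and the front is $a$, it can continue until it is stuck at the end vertex with front $b$. Meanwhile it finishes exactly the markers strictly between $a$ and $b$.

In a leaf with pivot $x$, the robot repeatedly advances the front by one and moves one step, until it reaches $\gamma_x$. There it advances the front to $b$.

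In an internal interval with pivot $x$, let $y_1$ and $y_2$ be the pivots of the children. Apply the claim to $[a,x]$. Since $x-y_1<y_1-a+2$, the next move goes to $\gamma_x$. Apply the claim to $[x,b]$. Since $y_2-x+2<b-y_2$ and $x>a$, the next move goes to $t_x$, and the robot finishes it. This proves the claim.

After the root, the robot moves to $\gamma_L$, for the same reason as after a left child. There it explores the rest of $H$.

*The cost.* The move that follows a non-root interval $I$ has length at least $|I|/2-2Q$. The intervals of each depth partition $[0,L]$. These moves therefore total at least $hL/2-2^{h+2}Q\ge\frac L2(h-0.8)$, and $h>\log(L/(20Q))$. ■

#### 4.2.2 The Maze

**Theorem 6** $\Phi_{\max}(n,p)\ge\lambda/4-O(\log(\lambda+2))$.

**Proof (by example):** We may assume that $N$ is large. Let $w$ be the largest odd multiple of three that is at most $N^{1/d}/\lambda^2$, and let $K=3\lceil\lambda\rceil$. Then

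$$w\le m/\lambda^2,\qquad pw^{d-1}\le\lambda^{-2},\qquad\log w^d=\lambda-O(\log\lambda).\tag{2}$$

*The tiles.* Place $\lfloor m/(w+1)\rfloor^d$ cubes of side $w$ in the grid, separated by the hyperplanes on which a coordinate is divisible by $w+1$. These *tiles* cover a fraction $1-O(1/\lambda)$ of the vertices. The remaining vertices induce a connected graph that contains the origin.

Construct a Hamiltonian path $u_0,u_1,\dots$ of a tile as follows. For $d=2$, divide the tile into bands of three rows. Traverse a band column by column, alternately upward and downward, and traverse successive bands in opposite directions. The bands join up because $w$ is odd. For larger $d$, stack $w$ copies of the path for dimension $d-1$, reversing every second copy.

The indices of grid neighbors differ by at most $6w^{d-1}$. Moreover, two consecutive columns of a band form a *hairpin* $u_i,\dots,u_{i+5}$, in which $u_i$ and $u_{i+5}$ are grid neighbors.

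Cut the path into blocks of $K$ vertices. In each complete block, choose one hairpin and replace the passage $u_{i+4}u_{i+5}$ by $u_iu_{i+5}$. The result is a spanning tree of the tile. It consists of a *stem* from $u_0$ to the last vertex, with one tooth of four passages per complete block.

Let $T$ consist of these trees, any spanning tree of the remaining vertices, and, for each tile, one passage from $u_0$ to an outside neighbor.

*Good tiles.* Call a tile *good* if:

1. no shortcut joins it to the outside;
2. it contains at most $w/\lambda$ shortcuts;
3. for each of its vertices, at most two of its shortcuts have an endpoint within grid distance $31K$ of that vertex.

By (2), the first condition fails with probability at most $2d/\lambda^2$. By Markov's inequality, the second fails with probability at most $d/\lambda$. The third fails with probability at most

$$w^d\big(O(K^d)\,p\big)^3=O(w^{3-2d}\lambda^{3d})=O(1/\lambda).$$

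Thus a tile is good with probability $1-O(1/\lambda)$.

*The surviving path.* In a good tile, let $\gamma$ be a shortest path from $u_0$ to the other end of the stem. Label each stem vertex with its position on the stem, and each tooth vertex with the label of its base. A tree passage changes the label by at most one, and a shortcut changes it by at most $10w^{d-1}$. By the second condition, $\gamma$ has length at least

$$w^d(1-4/K)-1-10w^d/\lambda=w^d(1-O(1/\lambda)).$$

Consider $30K$ consecutive vertices of $\gamma$. By the third condition, at most two shortcuts touch these vertices or the teeth based at them. Hence at least $10K$ consecutive ones form a path in $T$. At most eight of them lie off the stem, so this path contains at least $6K$ consecutive stem vertices. These include five bases. Two shortcuts touch at most four teeth, so one of the five is still a tooth in $G$. Thus $\gamma$ meets the conditions of Theorem 5 with $Q=30K$.

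*The tour.* Start OnNNA at the origin. Its first excursion can be a Eulerian tour of all passages that are not inside good tiles. Afterward, the pending vertices are exactly the vertices $u_0$ of the good tiles. Whichever one the robot moves to, Theorem 5 applies, and the same is true each time it completes a tile. Every good tile therefore contributes overhead at least $\frac12w^d(\lambda-O(\log\lambda))$.

Let $Y\le n\lambda$ be the sum of these guaranteed contributions, and let $Z$ be the number of shortcuts. Then

$$\mathbb E\Big[\frac Y{weight(G)}\Big]\ge\mathbb E\Big[\frac Y{2(n+Z)}\Big]\ge\frac{\mathbb E[Y]-\lambda\,\mathbb E[Z]}{2n}\ge\frac\lambda4-O(\log\lambda),$$

because $\mathbb E[Z]\le dnp$ and $p\le\lambda^{-2}$. ■

This example exploits only ties between the unexplored edges of the current vertex. Any deterministic implementation can be made to follow it by labeling those edges suitably. The labeling depends on the shortcuts, however. The next section needs no such adversary.

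## 5 The Complexity with Random Ties

By Theorem 2, random choices make OnNNA visit a random set of vertices in any tree that hangs from the maze. We construct a tree for which most sets are bad. A *comb of length $\Lambda$* consists of a stem $0,1,\dots,\Lambda$ with at most one tooth, of exactly three passages, at each stem vertex.

**Theorem 7** *For every sufficiently large $\Lambda$ there is a comb $C$ of length $\Lambda$ with the following property. Let $C$ be joined to the rest of a graph by a single passage at vertex $0$. Let $W$ contain each $v\in C$ independently with probability $1-1/\deg(v)$. With probability at least $1/2$, whatever $W$ contains outside $C$, every OffNNA tour of $W$ that starts outside $C$ makes moves inside $C$ of total length at least $\frac17\Lambda\log\Lambda$.*

The proof is in the appendix. In Theorem 5, the adversary decided where the robot leaves a tooth behind and where it turns back. Here both events have to occur by chance, and yet in the right places. Widely spaced teeth are left behind often enough to form a trail, but they cannot draw the robot far back. Geometrically spaced teeth occasionally amplify a small gap in $W$ into a retreat along the whole trail. We repeat that pattern until one copy is almost certain to work.

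**Theorem 8** $\Phi_{\rm rand}(n,p)=\Theta(1+\lambda)$.

**Proof:** The upper bound is Corollary 1. Since the ratio is always at least one, we may assume that $N$ is large. Let $\Lambda=\lfloor\min(m,1/p)/(100d)\rfloor$, so that $\log\Lambda\ge\lambda/d-O(1)$.

Pack each plane parallel to the first two axes with aligned rectangles of $\Lambda+2$ columns and five rows. In each rectangle, draw the comb of Theorem 7 with its stem in the top row and its teeth pointing down. Leave the first column and the bottom row free. There are $\Omega(n/\Lambda)$ combs, and the vertices outside them induce a connected graph. Form $T$ from a spanning tree of that graph by attaching each comb at its vertex $0$. Start at the origin.

At most $8d(\Lambda+1)$ grid passages touch a given comb. With probability at least $1/2$, none of them is a shortcut. In that case Theorems 1, 2, and 7 apply to it. The expected overhead is thus $\Omega(n\log\Lambda)$, while $weight(G)\le2dn$. ■

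For $p=0$, Theorem 8 shows that random choices do not make OnNNA linear even on trees with bounded degree and edge lengths one. This answers the analogue for OnNNA of Pritchard's question [11]. His own question concerns visiting all vertices, and we do not settle it.

## 6 Conclusion

Random shortcuts improve the guarantee of OnNNA by replacing the size $n$ of the maze with the size $N$ of the largest region that can be shielded from them. No further improvement is possible for arbitrary spanning trees. With worst-case ties, this statement holds including the leading constant $1/4$. With random choices among unexplored edges, it holds up to a constant factor.

The leading constant for random choices remains open. Our example for that case avoids the shortcuts. Matching Theorem 6 appears to require one that tolerates many shortcuts without help from the tie-breaking.

## Appendix: Proof of Theorem 7

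**The comb.** Let $\Gamma=\lceil2\log\Lambda\rceil$, and let $g=2^\sigma$ be the smallest power of two that is at least $8\Gamma$. Put $D=g^3$ and $S=\sqrt\Lambda$. We take $\Lambda$ so large that $S\ge1000D$.

Build a complete binary tree of real intervals with root $[g,\Lambda-g]$, whose length we call $L$. Its depth $h$ is the largest integer with $L/2^h\ge200S$. The pivot of the root or of a left child lies $10S$ to the right of its midpoint. The pivot of a right child lies $10S$ to the left of its midpoint. Internal intervals are split at their pivots. Lengths at depth $j$ are within $20S$ of $L/2^j$, and hence at least $180S$.

For each leaf $[a,b]$ with pivot $x$, place teeth as follows.

- The *trail* of the leaf is $[x,b-g]$. Put a *regular* tooth at every multiple of $g$ in the trail.
- The *triggers* of the leaf are the multiples of $128D$ in $[b-S,b-3D]$. For each trigger $z$, put *extra* teeth at $z-2^i$ for $2\le i<\sigma$.

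Distinct bases are at least four apart.

**The random set.** We call the elements of $W$ *points*. The *position* of a point on a tooth is its base. Points outside $C$ have position $-1$. The points of a tooth lie at distance one or two from its base. A tooth is *unfinished* while the tour has not visited all its points.

A tooth at $y$ is *$k$-guarded* if it has exactly one point, at distance two from the base, and the stem vertices $y+2^j-1$ are points for all $0\le j\le k$. A regular tooth is *sticky* if it is $(\sigma-1)$-guarded. A trigger $z$ is *armed* if:

- each extra tooth at $z-2^i$ is $i$-guarded;
- the regular teeth at $z-2^i$ are sticky for $g\le2^i\le16D$;
- no point has its position in $[z,z+7]$.

With probability $1-o(1)$, the following three statements hold.

(A) *Any $\Gamma$ consecutive vertices among $0,\dots,\Lambda-1$ include a point.* This fails with probability at most $\Lambda2^{-\Gamma}$.

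(B) *Every interval of length $D$ inside a trail contains the base of a sticky tooth.* Regular teeth are sticky independently, each with probability at least $1/(4g)$. Such an interval contains at least $g^2$ of them. So (B) fails with probability at most $\Lambda e^{-g/4}$.

(C) *Every leaf has an armed trigger.* Being armed consistently prescribes, for $O(\sigma^2)$ vertices, whether they are points. It has probability at least $3^{-O(\sigma^2)}=\Lambda^{-o(1)}$. Different triggers involve disjoint vertices, and each leaf has $\Lambda^{1/2-o(1)}$ triggers.

We assume (A)–(C). The rest of the proof is deterministic.

**Rounds.** The tour visits the stem points from left to right. The *front* $f$ is the first unvisited one. No other point with position at least $f$ is visited before $f$. When the tour enters a tooth, it visits all points of that tooth before leaving. It never passes the base of an unfinished tooth on its way to another tooth, because bases are at least four apart.

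A *round* starts at a stem point $u$ and ends at the next stem point $f$. By (A), $f-u\le\Gamma$. We consider only rounds with $f>g$. The *lag* of a position $y$ is $f-y$. Since the front is always an available target, a move at most doubles the lag.

A round is *quiet* if its front is more than $g$ away from every trigger. In a quiet round, at most one base has its lag in $(0,g/2]$. The first target has lag at most $2\Gamma$. If it lies on a tooth, the next target off that tooth has lag at most $4\Gamma\le g/2$ and must be the front. Thus a quiet round visits at most one tooth, and only as its first target.

A $k$-guarded tooth at $y$ is not the first target of a round that starts at $u<y+2^k-1$. If $u<y$, then $f\le y$. If $y+2^j-1\le u<y+2^{j+1}-1$ with $j<k$, then $f-u\le2^j<u-y+2$, so the front is closer. For a sticky tooth and all remaining values of $u$, we have $u-y+2>g/2>\Gamma$. Hence a sticky tooth is never a first target, and *quiet rounds do not visit sticky teeth*.

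**An armed trigger starts a retreat.** Call a round *deep* if it reaches a tooth with lag at least $10D$. Let $z$ be armed. Then $z-1$ is a point, and we show that the round starting there is deep.

The teeth at $z-2^i$, for $4\le2^i\le16D$, are unfinished when this round starts. Indeed, only rounds with front in $(z-16D,z-1]$ could have visited them. Those with front less than $z-g$ are quiet and lie before the extra teeth. In the others, the only teeth that could be first targets are the tooth at $z-g$ and the extra teeth, and guarding excludes all of them.

The round from $z-1$ has front $f\ge z+8$. It first goes to the tooth at $z-4$, at distance five. From any position $y$ with $z-2^{i+1}<y\le z-2^i$, the point on the tooth at $z-2^{i+1}$ is at most $2^i+2$ away from the stem vertex $y$. The nearest unvisited point on the right is the front, which is at least $2^i+8$ away. So the tour retreats to $z-16D$.

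**The first deep round clears the trail.** Fix a leaf $[a,b]$ with pivot $x$. By (C), there is a first deep round with front in $(a,b]$. Let it start at $u$ and have front $f$. It is not quiet, so $f$ is within $g$ of a trigger $z$ of this leaf. In particular, $b-2S\le u<f\le b-2D$.

Any sticky tooth of this trail that was visited earlier was visited in a round that was neither quiet nor deep. Its base thus lies in a *zone* $[z'-11D,z'+D]$ for a trigger $z'\le z$. If $z'=z$, its present lag is less than $10D+2g\le12D$.

Suppose that the tour has just reached a tooth of the trail at $y\le f-10D$, its leftmost position so far in this round. It has skipped no tooth, so all unvisited points on the right are at least $f-y-D$ away from the stem vertex $y$. There are three cases.

- If $y\ge f-100D$, then $[y-4D,y-3D]$ contains an unfinished sticky tooth by (B). Its point is at most $4D+2<9D$ away.
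- If $x+20D\le y<f-100D$, then $[y-20D,y-D]$ contains an interval of length $D$ that avoids all zones. So an unvisited point is at most $20D+2<99D$ away.
- If $y<x+20D$, every unfinished tooth of the trail to the left of $y$ has a point at most $20D+2$ away.

The tour therefore keeps moving left until no unfinished tooth of the trail remains on its left. It is then at a position in $[x,x+20D]$.

**The induction.** We claim the following for every interval $[a,b]$ with pivot $x$. From the start of the first round with front greater than $a$, the tour visits no further point with position at most $a$ until it reaches this state:

> It has just finished a tooth within $2S$ of $x$, the front lies in $[b-2S,b-2D]$, and all points with positions in $(a,b-2S)$ are visited.

For a leaf, the first deep round reaches this state. Before that, quiet rounds stay to the right of $a-g$, and there are no teeth in $(a-g,a]$. The other rounds remain in the trail, since a move at most doubles the lag.

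Now let $[a,b]$ be internal, and let $y_1$ and $y_2$ be the pivots of its children. Apply the claim to $[a,x]$. Since $(y_1-a)-(x-y_1)=20S$, the front is closer than every point with position at most $a$. The next move thus goes to a position in $[x-2S,x]$. Until the front exceeds $x$, the front is at most $2S+2$ away, so the tour stays in that range.

By (B), there is a sticky tooth in $[x-2D,x-D]$. It is not visited during this time, because all rounds with front in $(x-2D,x]$ are quiet.

Next apply the claim to $[x,b]$. The sticky tooth is still unfinished. Every unvisited point now has its position at most $a$, in $[x-2S,x]$, or at least $b-2S$. Since $(b-y_2)-(y_2-x)=20S$, the next move goes to a tooth in $[x-2S,x]$. The tour then finishes all teeth in that range, because all other unvisited points are more than $100S$ away. This is the required state for $[a,b]$.

**The cost.** The move that follows the final state of a non-root interval $I$ has length at least $|I|/2-14S\ge|I|/3$. These moves are distinct and lie inside $C$. Since $h=\frac12\log\Lambda-O(1)$, they total at least $hL/3\ge\frac17\Lambda\log\Lambda$ for large $\Lambda$. ■
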